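# ON THE STRONG APPROXIMATION OF SOME ADAPTIVE MCMC ALGORITHMS AT THE KOMLÓS–MAJOR–TUSNÁDY RATE

Claude

*Autonomous unpublished manuscript*

Andrieu and Moulines proved a central limit theorem for Markov chain Monte Carlo (MCMC) algorithms tuned by stochastic approximation. We show that the centered partial sums of such an algorithm can be coupled with a Brownian motion up to an almost sure error $O(\log n)$, which is the best possible order. We work under their drift, minorization and Lipschitz conditions, with a bounded test function of positive asymptotic variance and stepsizes $ck^{-a}$, $3/4<a\le1$. The update function must grow more slowly than every power of the drift function, and the parameter must approach a given zero of the mean field at a polynomial rate faster than $n^{-1/4}$. If the kernels are also differentiable at that point with a quadratic remainder, and the update function is bounded, the result extends to every $a>1/2$. Slowly growing test and update functions cost an explicit factor. For the adaptive Metropolis algorithm with restarts, stepsizes $1/k$ and a super-exponential target with regular contours, all the conditions on the algorithm are verified.

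**1. Introduction.** An MCMC method estimates $\pi(f)=\int f\,d\pi$ by averaging $f$ along a Markov chain that leaves $\pi$ invariant. One usually has a whole family $\{P_\theta,\theta\in\Theta\}$ of such kernels, of very unequal quality. An adaptive algorithm looks for a good $\theta$ during the run, through the recursion

$$X_{k+1}\sim P_{\theta_k}(X_k,\cdot),\qquad \theta_{k+1}=\theta_k+\gamma_{k+1}H(\theta_k,X_{k+1}).\tag{1}$$

The standard example is the adaptive Metropolis algorithm of Haario, Saksman and Tamminen [7]. There $\theta=(\bar x,\Gamma)$ estimates the mean and covariance of $\pi$, the kernel $P_\theta$ is a random walk Metropolis kernel whose Gaussian increments have covariance proportional to $\Gamma$, and

$$H(\theta,x)=\big(x-\bar x,\ (x-\bar x)(x-\bar x)^{\mathrm T}-\Gamma\big).\tag{2}$$

We study the centered sums

$$S_n=\sum_{k=1}^n\{f(X_k)-\pi(f)\}.$$

Andrieu and Moulines ([1], Theorem 9) proved that $S_n/\sqrt n$ converges in law to a Gaussian mixture when $\theta_n$ converges and $\sum k^{-1/2}\gamma_k<\infty$. For $\gamma_k=ck^{-a}$, the last condition reads $a>1/2$. Their theorem has been extended by Saksman and Vihola [16], Atchadé and Fort [2], and Fort, Moulines, Priouret and Vandekerkhove [4]; see Laitinen and Vihola [11] for a recent account. For increasingly rare adaptation, Hofstadler, Łatuszyński, Roberts and Rudolf [8] give almost sure upper bounds on $|S_n|$. Rates of Gaussian approximation in distribution have been obtained for stochastic approximation iterates and their averages [13, 17, 19].

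Much more is known without adaptation. Komlós, Major and Tusnády [9] coupled a random walk having exponential moments with a Brownian motion up to $O(\log n)$. Merlevède and Rio [14] did the same for bounded functions of geometrically ergodic chains. We know of no counterpart for adaptive MCMC. The martingale decomposition of [1] could be combined with the Skorokhod embedding, but that embedding stops at order $n^{1/4}$ even for independent variables.

Our results concern stepsizes $\gamma_k=ck^{-a}$ and functions $f$, $H$ that grow more slowly than every power of the drift function. They hold given that $|\theta_n-\theta_*|=O(n^{-\rho})$ for some $\rho>1/4$, where $\theta_*$ is a zero of the mean field at which the asymptotic variance $\sigma^2$ is positive.

1. If $3/4<a\le1$ and $f$ is bounded, the conditions of [1] on the kernels give
$$S_n=\sigma W(n)+O(\log n)\quad\text{a.s.}\tag{3}$$
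for a standard Brownian motion $W$ (Theorem 5).
2. If $\theta\mapsto P_\theta$ is also differentiable at $\theta_*$ with a quadratic remainder, then (3) holds for all $1/2<a\le1$ when $f$ and $H(\theta_*,\cdot)$ are bounded. In both statements, unbounded functions multiply the error by an explicit factor (Theorem 5).
3. The required rate for $\theta_n$ follows from convergence to a linearly stable zero, provided $c$ is large enough when $a=1$ (Corollary 9). In that setting, neither the order $\log n$ nor the restriction $a>1/2$ can be improved (Section 6).

These hypotheses are stronger than those of [1], Theorem 9, which allows faster growth, general stepsizes and an arbitrary random limit. The adaptive Metropolis algorithm satisfies them under the conditions on $\pi$ already used in [1] (Theorem 12).

Relation (3) may look impossible at first, because adaptation creates a bias. The mean of $S_n$ can be of order $\sum_{k\le n}\gamma_k$, which is a power of $n$ when $a<1$; see Lauand and Meyn [12] for this effect in stochastic approximation. However, a square-summable drift does not change the law of a Gaussian random walk on its tail $\sigma$-field, so a change of coupling removes it. The same observation removes the errors that accumulate when the path is coupled block by block, provided the blocks are slightly longer than $\sqrt n$.

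Within such a block, the parameter can be frozen if $a>3/4$. For smaller $a$, we write the chain in terms of finitely many compound Poisson processes run with clocks that depend on the parameter. This step adapts the method of Kurtz [10] for density dependent chains. We also use regeneration, which was brought to adaptive MCMC by Gilks, Roberts and Sahu [5]; see also [3].

Section 2 describes the algorithm. Section 3 gives the assumptions and the coupling tools, and Section 4 proves the main theorem. Section 5 treats the rate of convergence of the parameter, Section 6 optimality, and Section 7 the adaptive Metropolis algorithm. Auxiliary proofs are in the appendices.

**2. The algorithm and notation.** The state space $\mathsf X$ is a Borel subset of a Euclidean space, $\Theta\subset\mathbb R^d$ is open, and $P_\theta$ and $H$ are jointly measurable. The mean field is $h(\theta)=\pi(H(\theta,\cdot))$. Throughout,

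$$\gamma_k=ck^{-a}\quad(k\ge1),\qquad \gamma_0=\gamma_1,\qquad c>0,\quad 0<a\le1 .$$

We stabilize (1) as in [1], Section 2. Compact sets $\mathcal K_q\subset\operatorname{int}\mathcal K_{q+1}$ cover $\Theta$. When the parameter leaves the active set $\mathcal K_q$, the index $q$ increases by one. The pair $(X,\theta)$ then restarts in a fixed set $\mathsf K\times\mathcal K_0$, and the stepsizes restart from $\gamma_q$. We need only two features of this scheme.

- If $\theta_n$ converges in $\Theta$, there are finitely many restarts.
- From a time $t_0$ that is not a restart until the next restart, (1) holds with $\gamma_k$ replaced by $\gamma_{k+k_0}$. The shift $k_0$ is known at time $t_0$, and $|k_0|\le t_0$.

The results therefore apply also to (1) without restarts, when that recursion stays in $\Theta$.

For $V\ge1$, let $\mathcal L_V$ be the space of measurable functions with $\|g\|_V=\sup|g|/V<\infty$. We also write $\|\cdot\|_V$ for the operator norm of a signed kernel on $\mathcal L_V$. The total variation norm of a measure is $\|\cdot\|$. Constants $C$ may change from line to line. The probability space is extended whenever further random variables are needed.

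**3. Regeneration and Gaussian couplings.**

3.1. *Assumptions.* The first two conditions are those of [1]. The third is condition (A3) of [1], required for every exponent.

(A1) We have $\pi P_\theta=\pi$ for all $\theta$. There is a function $V:\mathsf X\to[1,\infty)$, bounded on $\mathsf K$, with the following property. For each compact $\mathcal K\subset\Theta$ there are a set $\mathsf C$, a probability $\varphi$ with $\varphi(\mathsf C)>0$, and constants $\epsilon_0>0$, $\lambda<1$, $b<\infty$ such that, for $\theta\in\mathcal K$,
$$P_\theta(x,\cdot)\ge\epsilon_0\mathbb 1_{\mathsf C}(x)\varphi,\qquad P_\theta V\le\lambda V\mathbb 1_{\mathsf C^c}+b\mathbb 1_{\mathsf C}.$$

(A2) For each $s\in[0,1]$, the map $\theta\mapsto P_\theta$ is Lipschitz on compact sets for $\|\cdot\|_{V^s}$.

(A3) For each $\beta\in(0,1/2]$, the map $\theta\mapsto H(\theta,\cdot)$ is bounded and Lipschitz on compact sets for $\|\cdot\|_{V^\beta}$.

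Fix a point $\theta_*\in\Theta$ with $h(\theta_*)=0$. For slowly decreasing stepsizes we add one condition.

(D) There are signed kernels $P'_1,\dots,P'_d$ of finite $V$-norm such that, as $\vartheta\to0$,
$$\Big\|P_{\theta_*+\vartheta}-P_{\theta_*}-\sum_i\vartheta^{(i)}P'_i\Big\|_V=O(|\vartheta|^2).$$

We call a function *tempered* if it belongs to $\mathcal L_{V^\alpha}$ for every $\alpha>0$. Under (A1), $\pi(V)<\infty$ and each $P_\theta$ is geometrically ergodic in each norm $\|\cdot\|_{V^s}$, $0<s\le1$ ([1], Theorem 2). For tempered $f$ we may therefore set

$$\hat f_\theta=\sum_{k\ge0}\{P_\theta^kf-\pi(f)\},\qquad \sigma^2(\theta,f)=\pi\big(\hat f_\theta^2-(P_\theta\hat f_\theta)^2\big).$$

3.2. *Cycles.* Fix a closed ball $\mathcal K\subset\Theta$ centered at $\theta_*$, and take $\epsilon_0\le1/2$ in (A1). We use Nummelin's splitting [15]. From $x$, the chain regenerates with probability $\epsilon_0\mathbb 1_{\mathsf C}(x)$, and its next state is then drawn from $\varphi$. The other transitions are described by the sub-Markov kernel

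$$\tilde P_\theta(x,\cdot)=P_\theta(x,\cdot)-\epsilon_0\mathbb 1_{\mathsf C}(x)\varphi .$$

A *cycle* $(x_1,\dots,x_\tau)$ starts from $\varphi$ and ends at the first regeneration. Let $\mu_\theta$ be its law when the parameter is held at $\theta$. Write $\mu_*=\mu_{\theta_*}$ and $[g]=\sum_{k\le\tau}g(x_k)$.

LEMMA 1. *Assume* (A1) *and* (A2), *and let* $\theta,\theta'\in\mathcal K$.

(a) *There are $C<\infty$ and $\lambda_1<1$ such that $\mathbb P(\tau>j)\le C\lambda_1^j$, for every nonanticipating choice of parameters in $\mathcal K$ during the cycle.*

(b) *Let $m=1/(\epsilon_0\pi(\mathsf C))$. Then $\mu_\theta([g])=m\pi(g)$ for $g\in\mathcal L_V$. If $f$ is tempered and $\pi(f)=0$, then $\mu_\theta([f]^2)=m\sigma^2(\theta,f)$.*

(c) $\|\mu_\theta-\mu_{\theta'}\|\le C|\theta-\theta'|$.

(d) *Under* (D), *there are finite signed measures $\mu'_i$ such that, for small $\vartheta$, small $r>0$ and all measurable sets $A$,*
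$$\Big\|\mu_{\theta_*+\vartheta}-\mu_*-\sum_i\vartheta^{(i)}\mu'_i\Big\|\le C|\vartheta|^2,$$
$$\|(r|\mu'_i|-\mu_*)^+\|\le Cr^2,\qquad |\mu'_i|(A)\le C\mu_*(A)^{1/2}.$$

See Appendix A for the proof. The mean cycle length $m$ does not depend on $\theta$, because the kernels share both $\pi$ and the minorization. By (b),

$$\mu_\theta\Big(\max_{k\le\tau}V(x_k)>u\Big)\le m\pi(V)/u.\tag{4}$$

Together with (a) and (d), this shows that $[g]$ has moments of all orders for tempered $g$, both under $|\mu'_i|$ and uniformly under the $\mu_\theta$, $\theta\in\mathcal K$.

3.3. *Coupling tools.* We use three published results.

THEOREM 2. (a) (Zaitsev [18]) *Let $\xi$ be a centered vector in $\mathbb R^p$ with identity covariance, and let $t\ge1$. Suppose that $\psi(z)=\log\mathbb Ee^{\langle z,\xi\rangle}$ is analytic on $\{z\in\mathbb C^p:|z|<1/t\}$ and satisfies $|\partial_u\partial_v^2\psi(z)|\le t|u||v|^2$ there, for all $u,v\in\mathbb R^p$. Then $n$ independent copies of $\xi$ can be coupled with $n$ independent standard normal vectors so that the largest distance $D$ between their partial sums satisfies $\mathbb Ee^{c_pD/t}\le(en)^{C_p}$. The positive constants $c_p,C_p$ depend only on $p$.*

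(b) (Merlevède and Rio [14]) *Consider an irreducible aperiodic chain on a countable set, whose return time to some state has an exponential moment. Let $g$ be bounded, with stationary mean zero and asymptotic variance $\sigma^2>0$. Then its partial sums equal $\sigma W(n)+O(\log n)$ a.s., for a standard Brownian motion $W$.*

(c) (Goldstein [6]) *Two random sequences in a Polish space whose laws agree on the tail $\sigma$-field can be coupled so that they are a.s. equal from some index on.*

Part (b) is stated in [14] for the stationary chain. The starting point is immaterial, since two copies of the chain can be made to meet. We apply (a) in the following form, proved in Appendix B.

LEMMA 3. *Let $K,L\ge1$, and let $\nu$ be a measure on $\mathbb R^p$ such that*
$$\int e^{|y|/L}\,d\nu\le K,\qquad \int|y|^6\,d\nu\le K.$$
*Suppose that every nonzero eigenvalue of $\int yy^{\mathrm T}d\nu$ is at least $1/K$. For $n\ge2$, the compound Poisson process $Z$ with jump measure $\nu$ can be coupled with a Brownian motion $G$ of the same mean and covariance so that*
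$$\mathbb P\Big(\sup_{s\le n}|Z(s)-G(s)|>CL\log n\Big)\le n^{-2},$$
*where $C$ depends only on $K$ and $p$.*

The next lemma prevents the errors of successive blocks from adding up.

LEMMA 4. *Let $0=n_0<n_1<\cdots$ be integers, let $M_j=n_{j+1}-n_j$, and let $(\mathcal H_j)$ be a filtration. Let $Y_l,N_l$ be random vectors in $\mathbb R^p$ that are $\mathcal H_j$-measurable for $l\le n_j$. Suppose that the $N_l$, $n_j<l\le n_{j+1}$, are independent standard normal vectors, jointly independent of $\mathcal H_j$. Set*
$$e_j=\max_{n_j<l\le n_{j+1}}\Big|\sum_{n_j<i\le l}(Y_i-N_i)\Big|.$$
*Let $c_j$ be constants with $\sum_jc_j^2/M_{j+1}<\infty$, and let $A$ be an event of positive probability on which $e_j\le c_j$ for all large $j$. Then, under $\mathbb P(\cdot\mid A)$, there is a standard Gaussian random walk $U$ such that, a.s.,*
$$\Big|\sum_{i\le l}Y_i-U_l\Big|\le e_{j-1}+e_j+O(1),\qquad n_j<l\le n_{j+1},\quad j\ge1.$$

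PROOF. Let $d_j=\sum_{n_j<i\le n_{j+1}}(Y_i-N_i)$ if $e_j\le c_j$, and $d_j=0$ otherwise. We spread this error over the next block. Put $u_l=0$ for $l\le n_1$, and $u_l=d_{j-1}/M_j$ for $n_j<l\le n_{j+1}$, $j\ge1$. Within block $j$, the vector $u_l$ is $\mathcal H_j$-measurable. Moreover, $\sum_l|u_l|^2$ is at most the constant $\sum_jc_j^2/M_{j+1}$.

Set $U'_l=\sum_{i\le l}(N_i+u_i)$. On $A$, only finitely many block errors are truncated. Hence, for $l$ in block $j$,

$$\sum_{i\le l}Y_i-U'_l=\Big(1-\frac{l-n_j}{M_j}\Big)d_{j-1}+\sum_{n_j<i\le l}(Y_i-N_i)+O(1).$$

So $U'$ satisfies the required bound.

The variables $\exp\{-\sum_{l\le n_j}(\langle u_l,N_l\rangle+|u_l|^2/2)\}$ form an $(\mathcal H_j)$-martingale that is bounded in $L^2$ and has a positive limit. Under the equivalent probability with this limit as density, $U'$ is a standard Gaussian random walk. The law of $U'$ under $\mathbb P(\cdot\mid A)$ is therefore absolutely continuous with respect to the law of that walk.

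The tail $\sigma$-field of the walk is trivial, by the Hewitt–Savage law, so the two laws agree on it. Theorem 2(c) gives a standard Gaussian random walk $U$ with $U_l=U'_l$ for all large $l$. $\square$

**4. Strong invariance principle.** Define the event

$$\Omega_*=\{|\theta_n-\theta_*|=O(n^{-\rho})\text{ for some }\rho>1/4\}.$$

THEOREM 5. *Assume* (A1)–(A3), *$h(\theta_*)=0$ and $\mathbb P(\Omega_*)>0$. Let $f$ be tempered, with $\sigma=\sigma(\theta_*,f)>0$. Suppose that one of the following holds, and define $F$ accordingly:*

(i) *$3/4<a\le1$, with $F=1+|f|$;*

(ii) *$1/2<a\le1$ and* (D) *holds, with $F=1+|f|+|H(\theta_*,\cdot)|$.*

*Let $\Lambda(u)=\sup\{F(x):V(x)\le u\}$. Then, under $\mathbb P(\cdot\mid\Omega_*)$ and on an extension of the probability space, there is a standard Brownian motion $W$ such that*

$$S_n=\sigma W(n)+O\big(\Lambda(n^2)\log n\big)\quad\text{a.s.}\tag{5}$$

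*The error is $O(n^\delta)$ for every $\delta>0$, and it is $O(\log n)$ when $F$ is bounded.*

REMARK 1. Relation (5) gives the functional central limit theorem and Strassen's law of the iterated logarithm. Suppose that $\theta_\infty=\lim\theta_n$ takes countably many values, each satisfying the hypotheses, and that the rate holds a.s. Applying the theorem to each value gives the approximation $\sigma(\theta_\infty,f)W(n)$, with $W$ independent of $\theta_\infty$. This is a pathwise form of the Gaussian mixture in [1].

The proof occupies the rest of this section. We assume that $\pi(f)=0$, which changes $F$ by a bounded factor.

4.1. *Localization and rounds.* Take a rational $\rho\in(1/4,1/2)$ and an integer $t_0$ such that $t_0^{-\rho}$ is less than the radius of $\mathcal K$. Let $\zeta$ be the first $k\ge t_0$ at which there is a restart, or $|\theta_k-\theta_*|>k^{-\rho}$, or $V(X_k)>k^{3/2}$.

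As long as the parameter stays in $\mathcal K$ without a restart, (A1) keeps the conditional expectation of $V(X_k)$ bounded. By the Borel–Cantelli lemma, the countably many events $\{\zeta=\infty\}$ cover $\Omega_*$ up to a null set. Partition $\Omega_*$ into countably many events $\Omega'$, each contained in one of them. It suffices to construct $W$ under $\mathbb P(\cdot\mid\Omega')$ for each $\Omega'$ of positive probability.

Fix $\Omega'$, $\rho$ and $t_0$. We work under $\mathbb P$ until Section 4.3. From time $\zeta$ on, we hold the parameter at $\theta_*$ and make no restarts. This changes nothing on $\Omega'$, and now $|\theta_k-\theta_*|\le k^{-\rho}$ for all $k\ge t_0$.

Split the chain after $t_0$, and let $R_0$ be the first regeneration time, so that $X_{R_0+1}\sim\varphi$. Group the following cycles into *rounds*, whose numbers of cycles are independent Poisson variables of mean one. Let $R_l$ be the time at which round $l$ ends, and put

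$$\vartheta_l=\theta_{R_l}-\theta_*,\qquad \eta_l=(S_{R_l}-S_{R_{l-1}},\ R_l-R_{l-1}).$$

Let $\mathcal G_l$ contain the information available at the end of round $l$, including the auxiliary variables introduced below. Each of these is drawn at the end of a round, with fresh randomness, from a conditional law given what is then known. They do not alter the conditional law of the future of the chain.

Choose $\varepsilon>0$ such that

$$4\varepsilon<\min(a-\tfrac12,\ 2\rho-\tfrac12),\qquad\text{and, in case (i),}\quad 4\varepsilon<a-\tfrac34.\tag{6}$$

Divide the rounds into *blocks* by $n_0=0$ and $n_{j+1}=n_j+\lfloor n_j^{1/2+\varepsilon}\rfloor+1$. For a single block we write

$$n=n_j,\qquad M=n_{j+1}-n_j,\qquad L=\Lambda(n^{5/3}),\qquad r=(n/2)^{-\rho}.$$

The notation $x\lesssim y$ means $|x|=O(n^\delta y)$ for every $\delta>0$. Thus $L\lesssim1$. Pathwise bounds are meant a.s. on $\Omega'$, as $n\to\infty$, uniformly within the block.

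By Lemma 1(a), the length of a round has a uniformly bounded conditional exponential moment. Hence $R_l-R_{l-1}=O(\log l)$. By the law of large numbers, $R_l\ge l/2$ eventually. On $\Omega'$, therefore, $V(X_k)\le n^{5/3}$ throughout every late block. On the $\mathcal G_n$-measurable event $\{R_n\ge n/2\}$, we have $|\vartheta_l|\le r$ for all $l\ge n$.

We shall use the following counting fact several times.

(∗) *If $E_{l+1}\in\mathcal G_{l+1}$ and, on $\Omega'$, $\mathbb P(E_{l+1}\mid\mathcal G_l)\le l^{-1/2-2\varepsilon}$ for all large $l$, then on $\Omega'$ the number of these events that occur in a block is $O(1)$.*

To see this, intersect $E_{l+1}$ with the $\mathcal G_l$-measurable event on which the bound holds. The probability that $q$ of the resulting events occur in the block is at most $(Mn^{-1/2-2\varepsilon})^q\le(2n^{-\varepsilon})^q$. This is summable when $q\varepsilon>1$.

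To a cycle we attach the vector $y=(y^S,y^H)$, where

$$y^S=([f],\tau)\in\mathbb R^2,\qquad y^H=[H(\theta_*,\cdot)]\in\mathbb R^d .$$

By Lemma 1(b), $y^S$ has mean $(0,m)$ and $y^H$ has mean zero under every $\mu_\theta$. The matrix $\Xi=\mu_*(y^S(y^S)^{\mathrm T})$ is positive definite. Indeed, in an a.s. linear relation between $[f]$ and $\tau$, taking expectations shows that the coefficient of $\tau$ vanishes, and $\mu_*([f]^2)=m\sigma^2>0$.

Let $\bar\gamma$ be the stepsize used at time $R_n+1$. Let $\bar h$ be a globally Lipschitz function equal to $h(\theta_*+\cdot)$ on $\mathcal K-\theta_*$.

LEMMA 6. *There are $\mathcal G_l$-measurable vectors $\xi_l=(\xi_l^S,\xi_l^H)$ such that, given $\mathcal G_l$, the vector $\xi_{l+1}$ is compound Poisson with jump measure $\mu_{\theta_*+\vartheta_l}\circ y^{-1}$. For $n\le l\le n+M$ they satisfy*

$$\sum_{n<i\le l}(\eta_i-\xi_i^S)=O(L\log n),\tag{7}$$

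$$\vartheta_l-\vartheta_n-\bar\gamma\sum_{i=n}^{l-1}\{m\bar h(\vartheta_i)+\xi^H_{i+1}\}\lesssim n^{-a+2\varepsilon}.\tag{8}$$

PROOF. Alongside round $l+1$, run a *frozen* round with the same number of cycles and with the parameter held at $\theta_{R_l}$. Couple the two maximally at each step until they first differ. Let $\xi_{l+1}$ be the sum of $y$ over the frozen cycles. It has the stated law.

For $R_l<k<\zeta$ and small $\beta>0$, (A3) gives

$$|\theta_k-\theta_{R_l}|\le C(k-R_l)R_l^{-a+3\beta/2}.$$

By (A2) with $s=0$, the probability of separating at that step is at most a constant times this quantity. The squared length of the round has bounded conditional mean. Hence

$$\mathbb P(\text{the two rounds differ and }\zeta>R_{l+1}\mid\mathcal G_l)\le CR_l^{-a+3\beta/2}.$$

By (6) and (∗), only $O(1)$ rounds of the block differ. By Lemma 1(a), (4) and the Borel–Cantelli lemma, frozen round $l$ has length $O(\log l)$ and eventually stays in $\{V\le l^{3/2}\}$. Each differing round thus contributes $O(L\log n)$, which proves (7).

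The increment $\vartheta_l-\vartheta_n$ is the sum of the terms $\gamma_{k+k_0}H(\theta_{k-1},X_k)$ over $R_n<k\le R_l$. There are $\lesssim M$ terms, and $H(\theta_{k-1},X_k)\lesssim1$. We make three replacements.

- Replacing each stepsize by $\bar\gamma$ costs $\lesssim M^2n^{-a-1}\lesssim n^{-a+2\varepsilon}$.
- Replacing $\theta_{k-1}$ by the parameter at the start of its round costs $\lesssim Mn^{-2a}\lesssim n^{-a}$.
- Replacing the rounds by the frozen rounds costs $\lesssim n^{-a}$.

By Lemma 1(b), the sum of $H(\theta_*+\vartheta_i,\cdot)$ over frozen round $i+1$ is $m\bar h(\vartheta_i)+\xi^H_{i+1}$ plus a martingale difference. By (A3), this difference has conditional $L^q$ norm $O(|\vartheta_i|)$ for every $q$. Apply Burkholder's maximal inequality on $\{R_n\ge n/2\}$ with $q$ large, and then the Borel–Cantelli lemma. The partial sums of these differences are $\lesssim n^{-\rho}\sqrt M\lesssim1$. This proves (8). $\square$

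4.2. *Gaussian approximation within a block.*

PROPOSITION 7. *For each block there are independent standard normal vectors $N_{n+1},\dots,N_{n+M}$ in $\mathbb R^2$, jointly independent of $\mathcal G_n$ and measurable with respect to $\mathcal G_{n+M}$, such that*

$$\max_{n<l\le n+M}\Big|\sum_{n<i\le l}\{\eta_i-(0,m)-\Xi^{1/2}N_i\}\Big|=O(L\log n).\tag{9}$$

PROOF. For small $n$, or on $\{R_n<n/2\}$, choose the $N_i$ independently of everything else. This concerns finitely many blocks. We now take $n$ large and $R_n\ge n/2$.

Let $A_n$ be the set of cycles that stay in $\{V\le n^{3/2}\}$. A compound Poisson process directed by a measure $\nu$ on cycles means one with jump measure $\nu\circ y^{-1}$. Under all the measures used below, $y$ has uniformly bounded moments of every order and $\tau$ has a uniformly bounded exponential moment. By Hölder's inequality, if two of these measures are at distance $\lesssim n^{-s}$, then the first and second moments of $y$ also differ by $\lesssim n^{-s}$.

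In each case we construct a process $G^S(l)$, $n\le l\le n+M$, with $G^S(n)=0$ and the following properties.

(P1) $\sum_{n<i\le l}\xi^S_i-G^S(l)=O(L\log n)$.

(P2) In some filtration starting from $\mathcal G_n$, the increments of $G^S$ are conditionally Gaussian. Their means $b_l$ and covariances $\Xi_l$ satisfy the deterministic bounds $b_l-(0,m)\lesssim n^{-2\rho}$ and $\Xi_l-\Xi\lesssim n^{-\rho}$.

These properties suffice. Write the increments as $b_l+\Xi_l^{1/2}N_l$. The $N_l$ are then independent standard normal vectors, independent of $\mathcal G_n$. Replacing $b_l$ by $(0,m)$ costs $\lesssim Mn^{-2\rho}\lesssim n^{-3\varepsilon}$. Replacing $\Xi_l^{1/2}$ by $\Xi^{1/2}$ produces a martingale with conditionally Gaussian increments and total conditional variance $\lesssim n^{-3\varepsilon}$. Its maximum exceeds one with a probability that is summable in $n$. Together with (7), this gives (9).

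*Case* (i). The $\xi^H_i$ are martingale differences with bounded moments of all orders, so their partial sums in the block are $\lesssim\sqrt M$. Also, $\bar h(\vartheta_i)=O(r)$ and $Mr\lesssim\sqrt M$. By (8) and (6),

$$\vartheta_l-\vartheta_n\lesssim n^{-a}\sqrt M\lesssim n^{-1/2-3\varepsilon}.$$

Round $\theta_{R_n}$ to a point $\bar\theta$ of a finite $1/n$-net of $\mathcal K$, and let $\nu$ be the restriction of $\mu_{\bar\theta}$ to $A_n$. By Lemma 1(c) and (4), $\|\mu_{\theta_*+\vartheta_l}-\nu\|\lesssim n^{-1/2-3\varepsilon}$.

Given $\mathcal G_l$, couple $\xi^S_{l+1}$ maximally with the $S$-component of a unit increment of the compound Poisson process directed by $\nu$. Given $\mathcal G_n$, these new vectors are independent and identically distributed. By (∗), only $O(1)$ of the couplings fail. Since $|y^S|\le CL\tau$ on $A_n$, each failure costs $O(L\log n)$.

Under $\nu$, the first moment of $y^S$ is within $\lesssim n^{-3/2}$ of $(0,m)$, and its second moment is within $\lesssim n^{-\rho}$ of $\Xi$. Lemma 3 applies in $\mathbb R^2$, with a fixed $K$ and with $CL$ in place of $L$. It gives (P1) and (P2).

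*Case* (ii). We proceed in three steps.

*Step 1: finitely many jump measures.* Consider the $2d+1$ measures

$$\Big(\mu_*-r\sum_i|\mu'_i|\Big)^+,\qquad (\mu'_i)^+,\qquad(\mu'_i)^-\qquad(1\le i\le d),$$

and let $\nu_0,\dots,\nu_{2d}$ be their restrictions to $A_n$. Give them the respective weights

$$1,\qquad r+\check\vartheta^{(i)},\qquad r-\check\vartheta^{(i)},$$

where $\check\vartheta$ is the projection of $\vartheta$ onto $[-r,r]^d$. Call these weights $w_0(\vartheta),\dots,w_{2d}(\vartheta)$. They are $1$-Lipschitz and take values in $[0,1]$.

By Lemma 1(d), the negative part of $\mu_*-r\sum_i|\mu'_i|$ has mass $O(r^2)$. The restriction to $A_n$ removes weighted mass $O(n^{-3/2}+rn^{-3/4})=O(r^2)$. Hence, uniformly in $\vartheta\in\mathbb R^d$,

$$\Big\|\sum_qw_q(\vartheta)\nu_q-\mu_{\theta_*+\check\vartheta}\Big\|=O(n^{-2\rho}).\tag{10}$$

*Step 2: independent processes with random clocks.* For round $l+1$, take $2d+1$ pieces of compound Poisson path that are independent given $\mathcal G_l$. Piece $q$ is directed by $\nu_q$ and has duration $w_q(\vartheta_l)$. Couple the sum of their final values maximally with $\xi_{l+1}$. Since $\check\vartheta_l=\vartheta_l$, (10) and (∗) show that only $O(1)$ of these couplings fail. Now $|y|\le CL\tau$ on $A_n$, so each failure costs $O(L\log n)$.

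For each $q$, concatenate the pieces of the block and complete them by a fresh piece to a path $Z_q$ on $[0,n]$. With $u_q(l)=\sum_{i=n}^{l-1}w_q(\vartheta_i)$, we obtain

$$\sum_{n<i\le l}\xi_i=\sum_qZ_q(u_q(l))+O(L\log n).\tag{11}$$

The $Z_q$ are independent compound Poisson processes, jointly independent of $\mathcal G_n$. To check this, fix deterministic step functions $g_q$, and let $\psi_q$ be the characteristic exponent associated with $\nu_q$. Then

$$\exp\sum_q\Big\{\mathrm i\int_0^{u_q(l)}\langle g_q,dZ_q\rangle-\int_0^{u_q(l)}\psi_q(g_q(s))\,ds\Big\}$$

is a bounded martingale in $l$. It remains one when the completing pieces are added as a last step. At that step every upper limit equals $n$, which identifies the joint characteristic functional given $\mathcal G_n$.

Each $\nu_q$ is dominated by a fixed measure, namely $\mu_*$ or one of the $(\mu'_i)^\pm$, and converges to it as $n\to\infty$. Its second moment matrix therefore converges to that of the fixed measure and, for large $n$, has the same range. Its nonzero eigenvalues are thus bounded below.

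Lemma 3 gives independent Brownian motions with drift $G_q$, jointly independent of $\mathcal G_n$, such that

$$\sup_{s,s'\le n,\ |s-s'|\le1}|Z_q(s)-G_q(s')|=O(L\log n).\tag{12}$$

Here we have also used that the oscillations of $G_q$ over unit subintervals of $[0,n]$ are $O(\log n)$.

*Step 3: clocks adapted to the Brownian motions.* The clocks $u_q$ may anticipate the $G_q$, so we replace them. Starting from $\tilde\vartheta_n=\vartheta_n$, define recursively

$$\tilde u_q(l)=\sum_{i=n}^{l-1}w_q(\tilde\vartheta_i),\qquad (G^S(l),G^H(l))=\sum_qG_q(\tilde u_q(l)),$$

$$\tilde\vartheta_l=\vartheta_n+\bar\gamma\Big\{m\sum_{i=n}^{l-1}\bar h(\tilde\vartheta_i)+G^H(l)\Big\}.$$

The lengths of the next portions of the $G_q$ are determined by $\mathcal G_n$ and the portions already read. By induction on $l$, the unread increments are independent Brownian motions with their original laws, independent of that information. So the next increment of $(G^S,G^H)$ is conditionally Gaussian. Its mean and covariance are the first and second moments of $y$ under $\sum_qw_q(\tilde\vartheta_l)\nu_q$. Now (10) and Lemma 1(b), (c) give (P2).

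We claim that $|\vartheta_l-\tilde\vartheta_l|\le1/M$ throughout the block, once $n$ is large. Suppose that this holds at all indices before $l$. Then $|u_q(l)-\tilde u_q(l)|\le1$, and (11) and (12) yield

$$\sum_{n<i\le l}\xi_i-(G^S(l),G^H(l))=O(L\log n).\tag{13}$$

We also have $\sum_{i=n}^{l-1}|\bar h(\vartheta_i)-\bar h(\tilde\vartheta_i)|\le C$. Comparing the definition of $\tilde\vartheta_l$ with (8) gives $\vartheta_l-\tilde\vartheta_l\lesssim n^{-a+2\varepsilon}$, with constants that do not depend on $l$. By (6), this is $o(1/M)$. The induction is complete, so (13) holds throughout the block. This gives (P1). $\square$

4.3. *Return to the time of the chain.*

PROOF OF THEOREM 5. Apply Lemma 4 with $\mathcal H_j=\mathcal G_{n_j}$, $Y_l=\Xi^{-1/2}(\eta_l-(0,m))$, $A=\Omega'$ and $c_j=n_j^{\varepsilon/2}$. By (9), $e_j\le c_j$ eventually on $\Omega'$. There are $O(n^{1/2-\varepsilon})$ blocks starting in $[n,2n]$, and they contribute $O(n^{-\varepsilon})$ to $\sum_jc_j^2/M_{j+1}$. The series therefore converges.

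From now on we work under $\mathbb P(\cdot\mid\Omega')$. With $D_l=\Lambda(l^{5/3})\log l$, we have a standard Gaussian random walk $U$ such that

$$(S_{R_l},R_l)=l(0,m)+\Xi^{1/2}U_l+O(D_l).\tag{14}$$

Inverting $R_l$ directly in (14) would lose about $l^{1/4}$. We compare instead with a homogeneous chain whose cycles have the same first two moments.

Let $\tau$ have its law under $\mu_*$. It is nondegenerate, since $\mu_*(\tau=1)=\epsilon_0\varphi(\mathsf C)\in(0,1)$. Let $\chi$ be an independent fair sign, and set

$$\alpha_1=\frac{\mu_*([f]\tau)}{\operatorname{Var}\tau},\qquad \alpha_2=(m\sigma^2-\alpha_1^2\operatorname{Var}\tau)^{1/2},\qquad Y'=\alpha_1(\tau-m)+\alpha_2\chi .$$

The square root is real by the Cauchy–Schwarz inequality. The pair $(Y',\tau)$ has mean $(0,m)$ and second moment matrix $\Xi$.

Concatenate independent cycles with lengths and signs distributed as $(\tau,\chi)$. The number of steps left in the current cycle, together with its sign, is a Markov chain as in Theorem 2(b). Give it the reward $\alpha_1$ at every step, plus $\alpha_2\chi-\alpha_1m$ at the last step of each cycle. This reward is bounded and centered, its cycle sum is $Y'$, and its asymptotic variance is $\mathbb E(Y'^2)/m=\sigma^2$. Let $S'_k$ denote its partial sums.

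Group these cycles into Poisson rounds, ending at times $R'_l$. The round sums are independent compound Poisson vectors with mean $(0,m)$, covariance $\Xi$ and an exponential moment. Apply Lemma 3 on consecutive stretches of lengths $2^{2^j}$. This couples their partial sums with a Gaussian random walk, with a.s. error $O(\log l)$. Drawing the auxiliary chain from its conditional law given that walk, we can arrange that the walk is $U$. Then

$$(S'_{R'_l},R'_l)=l(0,m)+\Xi^{1/2}U_l+O(\log l).\tag{15}$$

In the same way, Theorem 2(b) supplies a standard Brownian motion $W$ with $S'_k=\sigma W(k)+O(\log k)$.

Let $R_l\le k<R_{l+1}$. By the bounds on a single round, $S_k=S_{R_l}+O(D_l)$ and $k=R_l+O(\log l)$. By (14) and (15), $S_{R_l}=S'_{R'_l}+O(D_l)$ and $k=R'_l+O(D_l)$. Since $S'$ has bounded increments,

$$S_k=S'_k+O(D_l)=\sigma W(k)+O(D_l+\log k).$$

Finally, $l\le2k$ eventually, so $D_l=O(\Lambda(k^2)\log k)$. $\square$

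**5. Rate of convergence of the stochastic approximation process.** Conditions for the convergence of $\theta_n$ are given in [1], Section 5. At a linearly stable limit, the rate needed in Theorem 5 follows. Estimates of this kind are classical, and we include a proof in Appendix C to cover the present assumptions.

PROPOSITION 8. *Assume* (A1)–(A3) *and $h(\theta_*)=0$. Suppose that $h$ is differentiable at $\theta_*$ and that the eigenvalues of $\nabla h(\theta_*)$ have real parts less than $-\kappa<0$. Let $0<\rho<a/2$, with also $\rho<c\kappa$ if $a=1$. Then $|\theta_n-\theta_*|=O(n^{-\rho})$ a.s. on $\{\theta_n\to\theta_*\}$.*

When $a>1/2$, we can take $\rho>1/4$, provided $c\kappa>1/4$ in the case $a=1$. This gives the following.

COROLLARY 9. *Suppose that $h$ is differentiable at $\theta_*$ and that the eigenvalues of $\nabla h(\theta_*)$ have negative real parts, less than $-1/(4c)$ if $a=1$. Then Theorem 5 holds with $\Omega_*$ replaced by $\{\theta_n\to\theta_*\}$.*

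**6. Optimality.** The lower bound on the error is the classical Erdős–Rényi argument.

PROPOSITION 10. *Let $0<B=\sup|f-\pi(f)|<\infty$ and $\sigma>0$. For every standard Brownian motion $W$ defined on the same space as the chain,*
$$\limsup_{n\to\infty}\frac{|S_n-\sigma W(n)|}{\log n}\ge\frac{\sigma^2}{8B}\quad\text{a.s.}$$

PROOF. For $n=2^j$, take $\lfloor n/\ell\rfloor$ consecutive intervals in $[n,2n]$ of length $\ell=\lceil\sigma^2\log n/(4B^2)\rceil$. The increments of $W$ over them are independent, and each exceeds $\sqrt{\ell\log n}$ with probability $n^{-1/2+o(1)}$. By the Borel–Cantelli lemma, at least one does so for all large $j$. The increment of $S$ over that interval is at most $B\ell$. At one of its endpoints, therefore,

$$|S_k-\sigma W(k)|\ge\tfrac12\big(\sigma\sqrt{\ell\log n}-B\ell\big)=\Big(\frac{\sigma^2}{8B}+o(1)\Big)\log n.\qquad\square$$

To examine the stepsizes, take $\pi$ uniform on $\{-1,1\}$, $\Theta=(-1,1)$, and

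$$P_\theta(x,\{x\})=\frac{1+\theta}2,\qquad H(\theta,x)=\frac x2-\theta,\qquad f(x)=x.$$

Run (1) from $\theta_0=0$ with $\gamma_k=k^{-a}$. The parameter stays in $[-1/2,1/2]$. Conditions (A1)–(A3) and (D) hold with $V=1$ and $\theta_*=0$. Here $h(\theta)=-\theta$ and $\sigma=1$.

PROPOSITION 11. *In this example,* (3) *holds for $1/2<a\le1$. For $a=1/2$, $S_n/\sqrt n$ converges in law to $\mathcal N(1,1)$, so* (3) *fails even with error $o(\sqrt n)$. For every $a<1$, $\mathbb ES_n\sim n^{1-a}/(2(1-a))$.*

PROOF. The noiseless recursion contracts everywhere. Inequality (17) of Appendix C therefore holds without any prior assumption of convergence, and it gives $\theta_n\to0$ a.s. The first claim now follows from Corollary 9.

We have $\hat f_\theta(x)=x/(1-\theta)$. The martingale decomposition of [1] reads

$$S_n=\sum_{k\le n}\frac{X_k-\theta_{k-1}X_{k-1}}{1-\theta_{k-1}}+\sum_{k\le n}\gamma_k\frac{1/2-\theta_{k-1}X_k}{(1-\theta_k)(1-\theta_{k-1})}+O(1),$$

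with a uniformly bounded remainder. The first sum is a martingale with bounded increments whose conditional variances tend to one. The fractions in the second sum are bounded and tend to $1/2$. The martingale central limit theorem and bounded convergence give the other two claims. $\square$

REMARK 2. The last claim shows that (3) has no general analogue in $L^1$ when $1/2<a<1$. In the example, every coupling has $\mathbb E|S_n-W(n)|\ge\mathbb ES_n$, which is of order $n^{1-a}$.

**7. Application: the adaptive Metropolis algorithm.** Let $\mathsf X=\mathbb R^{n_x}$ and $\theta=(\bar x,\Gamma)$, with $\Gamma$ positive definite. Let $P_\theta$ be the random walk Metropolis kernel with increments $\mathcal N(0,\varsigma\Gamma)$, for a fixed $\varsigma>0$. Take $H$ as in (2), and use the restarts of Section 2 with $\mathsf K$ compact. Our condition on the target is that of [1], Theorem 15.

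(M) The density $\pi$ is positive, bounded and continuously differentiable, and
$$\lim_{|x|\to\infty}\Big\langle\frac x{|x|},\nabla\log\pi(x)\Big\rangle=-\infty,\qquad\limsup_{|x|\to\infty}\Big\langle\frac x{|x|},\frac{\nabla\pi(x)}{|\nabla\pi(x)|}\Big\rangle<0 .$$

Let $\theta_*=(\bar x_\pi,\Gamma_\pi)$ consist of the mean and covariance of $\pi$.

THEOREM 12. *Assume* (M), *and let $\gamma_k=ck^{-a}$ with $1/2<a\le1$, where $c>1/4$ if $a=1$. Let $f$ be measurable and not a.e. constant, with $|f(x)|\le C(1+|x|)^q$ for some $q\ge0$. Then $\sigma=\sigma(\theta_*,f)>0$, and there is a standard Brownian motion $W$ such that, a.s.,*

$$S_n-\sigma W(n)=\begin{cases}O\big((\log n)^{1+q}\big),&3/4<a\le1,\\[2pt] O\big((\log n)^{1+\max(q,2)}\big),&1/2<a\le3/4.\end{cases}$$

*In particular, for $\gamma_k=1/k$ and bounded $f$, the error has the optimal order $\log n$.*

PROOF. Take $V=(\pi/\sup\pi)^{-1/2}$. Conditions (A1) and (A2) are verified in [1], Proposition 12 and Lemma 13. By (M), $\log V(x)/|x|\to\infty$. Hence polynomials are tempered, (A3) holds, and $V(x)\le n^2$ implies $|x|=O(\log n)$. This gives the required bounds on $\Lambda(n^2)$.

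The stepsizes are nonincreasing, with $\sum\gamma_k=\infty$ and $\sum(\gamma_k^2+k^{-1/2}\gamma_k)<\infty$. Under these conditions and (M), $\theta_n\to\theta_*$ a.s., by [1], Theorem 11 and Lemma 14. The mean field is

$$h(\theta)=\big(\bar x_\pi-\bar x,\ (\bar x_\pi-\bar x)(\bar x_\pi-\bar x)^{\mathrm T}+\Gamma_\pi-\Gamma\big),$$

so $\nabla h(\theta_*)=-I$.

We check (D). Let $\alpha(x,x')=1\wedge\{\pi(x')/\pi(x)\}$, and for $p\in L^1(\mathbb R^{n_x})$ define

$$T_pg(x)=\int\alpha(x,x+z)\{g(x+z)-g(x)\}\,p(z)\,dz .$$

Since $\alpha(x,x')V(x')\le V(x)$, we have $\|T_p\|_V\le2\|p\|_{L^1}$. Now $P_\theta=I+T_{p_\Gamma}$, where $p_\Gamma$ is the density of $\mathcal N(0,\varsigma\Gamma)$. The map $p\mapsto T_p$ is linear, and $\Gamma\mapsto p_\Gamma$ is twice continuously differentiable into $L^1$. This proves (D).

Finally, $P=P_{\theta_*}$ is a self-adjoint contraction of $L^2(\pi)$. If $\sigma=0$, then $P^2\hat f_{\theta_*}=\hat f_{\theta_*}$ a.e. Since $P^k\hat f_{\theta_*}\to0$, this would force $\hat f_{\theta_*}=0$ a.e., and $f$ would be a.e. constant. So $\sigma>0$, and Corollary 9 applies. $\square$

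## APPENDIX A: PROOF OF LEMMA 1

(a) Put $\tilde V=V+K$ with $K=2b/\epsilon_0$. Outside $\mathsf C$,

$$\tilde P_\theta\tilde V\le\lambda V+K\le\frac{\lambda+K}{1+K}\tilde V .$$

On $\mathsf C$, $\tilde P_\theta\tilde V\le b+(1-\epsilon_0)K\le(1-\epsilon_0/2)\tilde V$. Hence $\|\tilde P_\theta\|_{\tilde V}\le\lambda_1<1$ for all $\theta\in\mathcal K$. By successive conditioning, the probability of $j$ steps from $x$ without regeneration is at most $\lambda_1^j\tilde V(x)$. Since $\varphi(V)\le b/\epsilon_0$, (a) follows.

(b) Iterating $\pi=\pi\tilde P_\theta+\epsilon_0\pi(\mathsf C)\varphi$ gives $\pi(\mathsf C)>0$ and $\sum_{j\ge0}\varphi\tilde P_\theta^j=m\pi$. This is the first identity.

For the second, let $g=\hat f_\theta-\varphi(\hat f_\theta)$. Then $g-\tilde P_\theta g=f$, so $g=\sum_{j\ge0}\tilde P_\theta^jf$. Expanding the square and using the first identity, we get

$$\mu_\theta([f]^2)=m\pi\big(f(2g-f)\big)=m\pi\big(f(2\hat f_\theta-f)\big)=m\sigma^2(\theta,f).$$

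(c) On cycles of length $j$, the measure $\mu_\theta$ is

$$\varphi(dx_1)\tilde P_\theta(x_1,dx_2)\cdots\tilde P_\theta(x_{j-1},dx_j)\,\epsilon_0\mathbb 1_{\mathsf C}(x_j).$$

If the factors $\tilde P_\theta$ are replaced by signed kernels, the total variation of this measure is at most $\varphi(\tilde V)$ times the product of their $\tilde V$-norms. Changing one factor at a time gives the bound $Cj\lambda_1^j|\theta-\theta'|$. Summing over $j$ proves (c).

(d) Define $\mu'_i$ by the product rule, replacing one factor $\tilde P_{\theta_*}$ at a time by $P'_i$. Telescoping twice bounds the remainder on cycles of length $j$ by $Cj^2\lambda_1^j|\vartheta|^2$. Summing gives the expansion.

Apply the expansion with $\vartheta$ equal to $\pm r$ times the $i$th basis vector. Since $\mu_{\theta_*+\vartheta}\ge0$, the negative parts of $\mu_*\pm r\mu'_i$ have mass $O(r^2)$. The Hahn decomposition of $\mu'_i$ then gives $\|(r|\mu'_i|-\mu_*)^+\|\le Cr^2$. Consequently, $|\mu'_i|(A)\le\mu_*(A)/r+Cr$ for all small $r$. Optimizing in $r$ proves the last bound. $\square$

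## APPENDIX B: PROOF OF LEMMA 3

The measure $\nu$ is carried by the range of $Q=\int yy^{\mathrm T}d\nu$, and we work in that space. There $\|Q^{-1/2}\|\le\sqrt K$ and $\|Q\|\le2K$. The standardized unit increment of $Z$ has cumulant function

$$\psi(z)=\int\big(e^{\langle z,Q^{-1/2}y\rangle}-1-\langle z,Q^{-1/2}y\rangle\big)\,d\nu .$$

This function is analytic for $|z|<1/(2L\sqrt K)$. By the Cauchy–Schwarz inequality, its third derivatives in unit directions are bounded there by

$$K^{3/2}\int|y|^3e^{|y|/(2L)}\,d\nu\le K^{5/2}.$$

Theorem 2(a) applies with $t=2K^{5/2}L$. Markov's inequality gives the bound at integer times.

Fill in both paths from their conditional laws. If $J$ is the sum of the norms of the jumps of $Z$ in a unit interval, then $\mathbb Ee^{J/L}\le e^K$. The oscillation of $G$ in a unit interval has Gaussian tails, with constants depending only on $K$ and $p$. A union bound over the $n$ intervals completes the proof. $\square$

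## APPENDIX C: PROOF OF PROPOSITION 8

As in Section 4.1, it suffices to work on an event where, after a fixed time, there is no restart, $\theta_k\in\mathcal K$ and $V(X_k)\le k^{3/2}$. We stop the martingale below when one of these conditions fails. We omit the bounded shift in the index of the stepsizes.

Let $\hat H_\theta=\sum_{j\ge0}\{P_\theta^jH(\theta,\cdot)-h(\theta)\}$ and $g_\theta=P_\theta\hat H_\theta$. By [1], Proposition 3, both families are bounded and Lipschitz on $\mathcal K$ in every norm $\|\cdot\|_{V^\beta}$, $0<\beta\le1/2$. We have

$$\begin{aligned}H(\theta_{k-1},X_k)-h(\theta_{k-1})={}&\{\hat H_{\theta_{k-1}}(X_k)-g_{\theta_{k-1}}(X_{k-1})\}\\&+\{g_{\theta_{k-1}}(X_{k-1})-g_{\theta_k}(X_k)\}\\&+\{g_{\theta_k}(X_k)-g_{\theta_{k-1}}(X_k)\}.\end{aligned}$$

The first terms are martingale differences with bounded moments of all orders. The second terms telescope, and $g_{\theta_k}(X_k)=O(k^\delta)$ for every $\delta>0$. The third terms are $O(k^{\delta-a})$ for every $\delta>0$.

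Let $n'$ be the first index with $\sum_{n<k\le n'}\gamma_k\ge1$. The ratio $n'/n$ tends to $1$ if $a<1$, and to $e^{1/c}$ if $a=1$. Also, $\sum_{n<k\le n'}\gamma_k^2=O(n^{-a})$. Use Burkholder's inequality and the Borel–Cantelli lemma for the first terms, and summation by parts for the second. This gives

$$\max_{n<l\le n'}\Big|\sum_{n<k\le l}\gamma_k\{H(\theta_{k-1},X_k)-h(\theta_{k-1})\}\Big|\lesssim n^{-a/2}.\tag{16}$$

Choose an inner product for which $\langle\nabla h(\theta_*)v,v\rangle\le-\kappa_1|v|^2$ with $\kappa_1>\kappa$. For $\theta$ near $\theta_*$ and small $\gamma$, we then have $|\theta+\gamma h(\theta)-\theta_*|\le(1-\kappa\gamma)|\theta-\theta_*|$. Compare $\theta_l$ with the noiseless recursion started at $\theta_n$. Since $h$ is Lipschitz on $\mathcal K$, (16) and Gronwall's inequality give, for every $\delta>0$ and all large $n$,

$$|\theta_l-\theta_*|\le\exp\Big(-\kappa\sum_{n<k\le l}\gamma_k\Big)|\theta_n-\theta_*|+n^{\delta-a/2},\qquad n\le l\le n'.\tag{17}$$

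Take $\delta<a/2-\rho$ and put $x_n=n^\rho|\theta_n-\theta_*|$. Then $x_{n'}\le(n'/n)^\rho e^{-\kappa}x_n+o(1)$, and the coefficient of $x_n$ has a limit less than one. So $x$ is bounded along $n,n',(n')',\dots$, and (17) bounds it at the intermediate indices. $\square$
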